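# Worst-case Rates of the Perturbed Low-resolution ODE: Gradient Correction Can Help and Gradient Perturbation Can Hurt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shi and Song added a gradient perturbation $\Delta_1\nabla f$ and a gradient correction $\Delta_2\nabla^2f\,\dot X$ to the low-resolution ODE, and asked whether the correction slows convergence. We study the best exponent $R$ in bounds $O(e^{-r\sqrt\mu t})$ that hold uniformly over $\mu$-strongly convex $\mathcal C^2$ functions, with no restriction on dimension or smoothness constant. Put $\beta=\sqrt\mu\Delta_2$. In the overdamped regime, which includes $\Delta_1=0$, we determine exactly when quadratics are the worst case. For fixed $\Delta_1$ and $\beta\to0$, we prove $R=\frac43+c(\Delta_1)\beta^{1/2}+\Theta(\beta^{3/4})$ with an explicit $c(\Delta_1)>0$. For fixed $0<\beta<2$ and $\Delta_1\to\infty$, we prove $R=\frac29(\sqrt\beta+\sqrt{6+\beta})^2+\Theta(\Delta_1^{-1/2})$. This limit is approached from above, so increasing the gradient perturbation can make the worst case strictly slower. Neither quadratics nor the Popov-type Lyapunov bound shows this effect.

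## 1 Introduction

Second-order differential equations are a standard tool for explaining why momentum accelerates first-order methods. For a $\mu$-strongly convex function $f$, Nesterov's method and the heavy-ball method have the same low-resolution limit and differ only in higher-order terms [11]. Li, Shi and Song [6] detached these terms from the step size and studied

$$\ddot X_t+2\sqrt\mu\dot X_t+(1+\Delta_1)\nabla f(X_t)+\Delta_2\nabla^2f(X_t)\dot X_t=0,\qquad \Delta_1,\Delta_2\ge0. \tag{1.1}$$

The last term is also called Hessian-driven damping [1, 2]. Write

$$b=1+\Delta_1,\qquad \beta=\sqrt\mu\,\Delta_2,$$

and let

$$\mathcal E_0=b\,(f(X_0)-f(x^*))+\tfrac12\|\dot X_0+\sqrt\mu(X_0-x^*)+\Delta_2\nabla f(X_0)\|^2$$

be the initial energy of [6]. The *worst-case exponent* $R=R(\Delta_1,\beta)$ is the supremum of all $r$ for which some $C=C(r,\Delta_1,\beta)$ satisfies

$$f(X_t)-f(x^*)\le Ce^{-r\sqrt\mu t}\mathcal E_0\qquad(t\ge0) \tag{1.2}$$

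in every finite dimension, for every $\mu$-strongly convex $f\in\mathcal C^2$ and every solution of (1.1).

In this notation, [6] proves $R\ge1$ for $\beta\le2\Delta_1$, and obtains an exponent in $(1,4/3]$ for $0<\beta<2\Delta_1$. Wang and Peypouquet [12, Theorem 4] obtain $R\ge4/3$ for $0<\beta\le3(1+9\Delta_1)/34$.

Without the correction, the exponent is known:

$$R(\Delta_1,0)=4/3. \tag{1.3}$$

The decay estimate is due to Aujol, Dossal and Rondepierre [3]. Pasechnyuk-Vilensky and Takáč [8, Theorem 3.1] restate it in uniform form. For each $c\in(2/3,1)$ they also give a finite-dimensional objective with Lipschitz gradient and a solution whose distance to $x^*$ is proportional to $e^{-c\sqrt\mu t}$. Mollifying this objective gives $\mathcal C^2$ examples on any bounded time interval.

The picture proposed in [6] is that the correction may slow convergence and that the gradient perturbation repairs the loss. Testing it requires slow examples as well as decay estimates.

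**Problem 1.** How large is $R$ when $\Delta_2>0$, and how does it depend on each perturbation?

There are two explicit bounds, $R_P\le R\le R_Q$. The number $R_Q$ is the exponent on quadratics. The number $R_P$ comes from a Popov-type frequency test, which produces an energy of the form "function value plus quadratic form". Gannot [4] developed such tests for exponential rates and applied them to damped oscillators. We claim no novelty for this test and use $R_P$ as the benchmark to improve on.

To go further we use mixtures of logarithmic spirals and their duality with multipliers of Zames–Falb type [13]. In discrete time, this duality was established for stability in [5] and for rates in [7, 8, 9]. For the flow with $\Delta_2=0$, [8] also observed that a single fast spiral violates convexity after one turn, and that spreading the frequencies removes the obstruction. We adapt these ideas to (1.1). When $\Delta_2=0$, spreading the frequencies costs nothing in the exponent. When $\Delta_2>0$ it has a positive cost, and our main task is to find its order.

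Our results, all for $\beta>0$, are as follows.

1. Whenever $R_P<R_Q$, the exponent $R$ is strictly larger than $R_P$. For $4b\le(2+\beta)^2$, an explicit inequality is necessary and sufficient for $R=R_Q$ (Theorem 2).
2. If $\beta\le\beta_0<2$ and $\beta/b^2$ is small, then $R-R_P$ has exact order $\beta^{3/4}b^{-1/2}$ (Theorem 3). This gives the two expansions in the abstract.
3. The exponent $R$ fails to be nondecreasing in $\Delta_1$ exactly when $\beta<2$ (Corollary 2). The correction improves on (1.3) exactly when $\beta<(1+9\Delta_1)/6$ (Corollary 1).

### Organization and notations

Section 2 derives the two explicit bounds. Section 3 constructs slow trajectories and proves the main results. Section 4 draws a consequence for the implicit Euler scheme, and Section 5 concludes.

The letters $c,C$ denote positive constants that may change from line to line. We write $F\asymp G$ or $F=\Theta(G)$ if $cG\le F\le CG$, so a $\Theta$-term is positive. After rescaling time and $f$ and translating, we assume $\mu=1$, $x^*=0$ and $f(x^*)=0$. From now on $\beta>0$.

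## 2 Two explicit bounds for the perturbed ODE

Let $h=f-\frac12\|\cdot\|^2$. This function is convex and satisfies $0\le h(x)\le\langle\nabla h(x),x\rangle$. Put $g=\nabla h(X)$ and $Z=\dot X+2X+\beta\nabla f(X)$. As in [1], equation (1.1) becomes a system without the Hessian:

$$\dot X=Z-(2+\beta)X-\beta g,\qquad \dot Z=-b(X+g). \tag{2.1}$$

Here $\mathcal E_0\asymp f(X_0)+\|Z_0\|^2$. Eliminating $Z$ gives $P(\frac d{dt})X+Q(\frac d{dt})g=0$, where

$$P(z)=z^2+(2+\beta)z+b,\qquad Q(z)=\beta z+b.$$

We test a decay rate $\rho$ on the line $z=-\rho+i\omega$. On this line $P=p_0-\omega^2+ip_1\omega$ and $Q=q+i\beta\omega$, with

$$p_0=b-(2+\beta)\rho+\rho^2,\qquad p_1=2+\beta-2\rho,\qquad q=b-\beta\rho.$$

Let $\rho_Q$ be the first positive zero of $p_0p_1q$. All three factors are positive and decreasing on $[0,\rho_Q)$, and

$$R_Q:=2\rho_Q=\min\Big\{\frac{2b}\beta,\ 2+\beta-\sqrt{\big((2+\beta)^2-4b\big)_+}\Big\}.$$

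For $0\le\rho\le\rho_Q$ put $A=\sqrt{\rho q}$, $B=\sqrt{\beta p_0}$, $D=\sqrt{bp_1}$ and

$$\Psi(\rho)=A^2-(B+D)^2=b(\rho-\beta)-p_1q-2\sqrt{\beta b\,p_0p_1}. \tag{2.2}$$

The last expression shows that $\Psi(0)<0$ and $\Psi'\ge b$ on $(0,\rho_Q)$. Define

$$\rho_P=\sup\{\rho\in[0,\rho_Q]:\Psi(\rho)<0\},\qquad R_P=2\rho_P.$$

We also need two polynomials in $\omega$. Write $-\overline PQ=U+i\omega V$, so that

$$U=(q-\beta p_1)\omega^2-p_0q,\qquad V=\beta\omega^2+p_1q-\beta p_0,$$

and set $W=\omega^2V/\rho$ and $S=U-W$. With $\Omega=\sqrt{AB/\beta}$ and $\delta=(A-B)^2-D^2$, expansion gives

$$\rho S=-\beta(\omega^2-\Omega^2)^2+\delta\omega^2,\qquad V(\Omega)=B(A-B)+p_1q. \tag{2.3}$$

**Proposition 1.** *We have $R_P\le R\le R_Q$. Moreover, for $0<\rho<\rho_P$ there are $\theta\in(0,1]$, $c>0$ and a positive definite $2\times2$ matrix $\mathbf Y$, all independent of $f$, with the following property. The derivative of $\mathcal V(\xi)=\theta h(X)+\langle\xi,\mathbf Y\xi\rangle$, $\xi=(X,Z)$, along the vector field (2.1) satisfies*

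$$\dot{\mathcal V}\le-2\rho\mathcal V-c\|g\|^2. \tag{2.4}$$

*Proof.* For $f=\frac\lambda2|x|^2$ on $\mathbb C=\mathbb R^2$ with $\lambda\ge1$, the curve $e^{zt}$ is a solution whenever $P(z)+(\lambda-1)Q(z)=0$. Taking $\lambda=1$, and then $\lambda\to\infty$, where one root tends to $-b/\beta$, gives $R\le R_Q$.

Now let $0<\rho<\rho_P$, so that $A<B+D$. We have

$$\operatorname{Re}\big[(\rho+i\theta\omega)Q\overline P\big]=(A^2-\theta\beta\omega^2)(p_0-\omega^2)+p_1(\theta q+\beta\rho)\omega^2=-\rho\big(S+(1-\theta)W\big). \tag{2.5}$$

If $A\le B$, take $\theta=A^2/B^2$, which turns the first product into $\theta\beta(p_0-\omega^2)^2$. If $A>B$, take $\theta=1$ and note that $\delta<0$ in (2.3). In both cases (2.5) is positive for all real $\omega$.

We use the strict Kalman–Yakubovich–Popov lemma [10, Theorem 1] in the following form. Let $\mathbf F$ be a real matrix without imaginary eigenvalues, $\mathbf e$ a real vector and $\sigma(\xi,g)$ a real quadratic form. Suppose that the Hermitian extension of $\sigma$ is negative at $((i\omega-\mathbf F)^{-1}\mathbf e,1)$ for all $\omega\in\mathbb R\cup\{\infty\}$. Then $2\xi^{\mathsf T}\mathbf Y(\mathbf F\xi+\mathbf eg)+\sigma(\xi,g)$ is negative definite for some symmetric $\mathbf Y$.

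Write the scalar version of (2.1) as $\dot\xi+\rho\xi=\mathbf F\xi+\mathbf eg$. Take $\sigma=g\,(\theta\dot X+(1+\theta)\rho X)$, with $\dot X$ given by (2.1). The value to be tested is $-\operatorname{Re}[(\rho+i\theta\omega)Q/P]<0$, and it equals $-\theta\beta$ at infinity. So the lemma applies. Since $\mathbf F$ is Hurwitz, setting $g=0$ shows that $\mathbf Y$ is positive definite. Summing over coordinates gives

$$\dot{\mathcal V}+2\rho\mathcal V\le2\rho\theta h(X)-(1+\theta)\rho\langle g,X\rangle-c\|g\|^2\le-c\|g\|^2.$$

Finally $\mathcal V\asymp f(X)+\|Z\|^2$. Hence solutions are global and $R\ge2\rho$. ∎

No choice of $\theta\le1$ carries this test beyond $\rho_P$. For $\rho_P<\rho<\rho_Q$, both $S(\Omega)$ and $W(\Omega)$ are positive, so (2.5) is negative at $\Omega$.

The two bounds already decide whether the correction helps.

**Corollary 1.** *The exponent $R$ is larger than, equal to, or smaller than $4/3$ according as $\beta>0$ is smaller than, equal to, or larger than $(1+9\Delta_1)/6$.*

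*Proof.* On $(0,2/3]$ we have $p_1>\rho$ and $p_0<q<b$. Hence $\rho_Q-2/3$ has the sign of $p_0(2/3)=(1+9\Delta_1-6\beta)/9$. For $\rho\le\min\{2/3,\rho_Q\}$ we also have $A<D$, so $\Psi(\rho)<0$. Now apply Proposition 1. ∎

**Remark 1.** The pair $\Delta_1=1$, $\beta=1.8$ satisfies the acceleration condition $0<\beta<2\Delta_1$ of [6, Theorem 2]. Its exponent exceeds $1$, as proved there. By Corollary 1, its worst case is nevertheless slower than that of the unperturbed ODE.

## 3 Worst-case trajectories of the perturbed ODE

### 3.1 An exact test for the exponent

Proposition 1 uses convexity only between $X_t$ and $x^*$. We now use it between any two points of the trajectory. For $\tau\in\mathbb R$ define

$$K_\tau=e^{\rho\tau}+\frac z\rho\sinh\rho\tau-e^{i\omega\tau}=\cosh\rho\tau+\frac{i\omega}\rho\sinh\rho\tau-e^{i\omega\tau},\qquad \phi_\tau=-\operatorname{Re}\big(K_\tau Q\overline P\big).$$

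A nonzero positive Borel measure $m$ on $[0,\infty)$ is *admissible at $\rho$* if $\int(1+\omega^4)\,dm<\infty$ and $\int\phi_\tau\,dm\ge0$ for all $\tau\in\mathbb R$. The next theorem is the counterpart for (1.1) of the discrete-time characterizations in [7, 8, 9].

**Theorem 1.** *Let $0<\rho<\rho_Q$. Then $R\le2\rho$ if and only if some measure is admissible at $\rho$.*

*Proof.* **A measure gives a slow trajectory.** Let $m$ be admissible. In $L^2(m;\mathbb C)$, viewed as a real Hilbert space, put

$$X_t=Q(z)e^{zt},\qquad g_t=-P(z)e^{zt},\qquad Z_t=b(z+2)e^{zt},\qquad h_t=-\frac{\langle g_t,\dot X_t\rangle}{2\rho}=h_0e^{-2\rho t}.$$

These curves satisfy (2.1), and $\|X_t\|=e^{-\rho t}\|X_0\|>0$. Substitution gives

$$h_{t+\tau}-h_t-\langle g_t,X_{t+\tau}-X_t\rangle=e^{-\rho(2t+\tau)}\int\phi_\tau\,dm\ge0.$$

Therefore $h(x)=\sup_{t\ge0}\{h_t+\langle g_t,x-X_t\rangle\}$ is a Lipschitz convex function with $h(X_t)=h_t$ and $g_t\in\partial h(X_t)$ for $t\ge0$. Letting $t\to\infty$ shows that $h\ge0$ and $h(0)=0$.

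We next make this example smooth and finite-dimensional. Fix a horizon $t_1$ and $\eta\in(0,1)$. By compactness there is an orthogonal projection $\Pi$ of finite rank with $\|\Pi X_t-X_t\|\le\eta$ on $[0,t_1]$. Mollify $h$ on the range of $\Pi$ to get a smooth convex $h_\eta$ with $|h_\eta-h|\le\eta$. For $y$ in this range and $0\le t\le t_1$,

$$h_\eta(y)\ge h_\eta(\Pi X_t)+\langle\Pi g_t,y-\Pi X_t\rangle-C\eta.$$

Adding the gradient inequality of $h_\eta$ at $y$ yields

$$\langle\nabla h_\eta(y)-\Pi g_t,\,y-\Pi X_t\rangle\ge-C\eta. \tag{3.1}$$

Let $(X^\eta,Z^\eta)$ solve (2.1) for $f_\eta=h_\eta+\frac12\|\cdot\|^2$, starting at $(\Pi X_0,\Pi Z_0)$. Put $e_1=X^\eta-\Pi X$ and $e_2=Z^\eta-\Pi Z-(b/\beta)e_1$. By (2.1), both $\dot e_2$ and $\dot e_1+\beta(\nabla h_\eta(X^\eta)-\Pi g)$ are linear combinations of $e_1$ and $e_2$. Thus (3.1) gives

$$\frac d{dt}\big(\|e_1\|^2+\|e_2\|^2\big)\le C\big(\|e_1\|^2+\|e_2\|^2+\eta\big).$$

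By Grönwall's lemma, $X^\eta_{t_1}\to X_{t_1}$ as $\eta\to0$.

We have $|\min f_\eta|\le\eta$, and the minimizer of $f_\eta$ has norm at most $2\sqrt\eta$. So the initial energy is bounded independently of $\eta$ and $t_1$, whereas

$$\liminf_{\eta\to0}\big(f_\eta(X^\eta_{t_1})-\min f_\eta\big)\ge\tfrac12\|X_0\|^2e^{-2\rho t_1}.$$

Since $t_1$ is arbitrary, $R\le2\rho$.

**Without a measure there is a multiplier.** Assume that no measure is admissible at $\rho$. The functions $k_\tau=\phi_\tau/|P|^2$ extend continuously to the compact interval $[0,\infty]$, with $k_\tau(\infty)=-\beta\sinh(\rho\tau)/\rho$.

Suppose that no finite nonnegative combination of them is strictly negative on $[0,\infty]$. The Hahn–Banach and Riesz theorems then give a probability measure $\nu$ on $[0,\infty]$ with $\int k_\tau\,d\nu\ge0$ for every $\tau$. As $\tau\downarrow0$, the functions $k_\tau/\tau$ stay uniformly bounded, because $|K_\tau|\le C\tau(1+\omega)$. They tend to $0$ on $[0,\infty)$ and to $-\beta$ at $\infty$. Hence $\nu(\{\infty\})=0$, and $|P|^{-2}\nu$ is admissible, a contradiction.

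So there is a finite sum $M=\sum_j\lambda_jK_{\tau_j}$, with $\lambda_j\ge0$, such that

$$\operatorname{Re}(MQ/P)\ge c>0\qquad(\omega\in\mathbb R). \tag{3.2}$$

The left side is even in $\omega$ and jointly continuous in $(\rho,\omega)\in(0,\rho_Q)\times[0,\infty]$. Thus (3.2) persists for a slightly larger $\rho$. To prove $R>2\rho$, it therefore suffices to show that (3.2) implies $R\ge2\rho$.

**A multiplier gives a uniform bound.** Take any $f\in\mathcal C^2$ in the class and any solution. By Proposition 1, it converges to the origin. The eigenvalues of the linearization there are roots of $P+(\lambda-1)Q$ with $\lambda\ge1$. For any $\rho'\in(\rho,\rho_Q)$, this quadratic has positive coefficients as a polynomial in $z+\rho'$. Hence $X,\dot X,g,\dot g=O(e^{-\rho't})$. The constant here depends on $f$, and we use this estimate only to make the integrals below converge. All further constants are independent of $f$.

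By (2.4), used at a small rate, $f(X_t)+\|Z_t\|^2\le C\mathcal E_0$ and $\int_0^1\|g_t\|^2dt\le C\mathcal E_0$. After moving the time origin forward by at most $1$, we may therefore assume

$$\|X_0\|^2+\|\dot X_0\|^2+\|g_0\|^2\le C\mathcal E_0,$$

where $\mathcal E_0$ is the original energy. Set $X_t=X_0$ and $g_t=g_0$ for $t<0$. Let $\hat X(\omega)=\int_{\mathbb R}e^{-zt}X_t\,dt$, and define $\hat g$ likewise. The equation gives

$$P\hat X+Q\hat g=\hat r:=\dot X_0-b(X_0+g_0)/z,\qquad \|\hat r\|^2\le C\mathcal E_0.$$

Integration by parts gives $2\rho\int e^{2\rho t}h(X_t)\,dt=-\int e^{2\rho t}\langle g_t,\dot X_t\rangle\,dt$. With convexity and Plancherel's theorem, this yields

$$0\le\int_{\mathbb R}e^{\rho(2t+\tau)}\big[h(X_{t+\tau})-h(X_t)-\langle g_t,X_{t+\tau}-X_t\rangle\big]dt=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\big(K_\tau\,\hat g^*\hat X\big)\,d\omega.$$

Sum these inequalities with weights $\lambda_j$ and substitute $\hat X=(\hat r-Q\hat g)/P$. By (3.2),

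$$c\|\hat g\|_{L^2}^2\le\|\hat g\|_{L^2}\,\|M\hat r/P\|_{L^2}.$$

Since $|M|\le C(1+|\omega|)$, we obtain $\|\hat g\|_{L^2}^2\le C\mathcal E_0$, and then $\|(1+|\omega|)\hat X\|_{L^2}^2\le C\mathcal E_0$. Consequently

$$e^{2\rho t}f(X_t)\le\int_t^\infty e^{2\rho v}\|X_v+g_v\|\,\|\dot X_v\|\,dv\le C\mathcal E_0.\qquad∎$$

Three facts make the test easy to use. First,

$$\phi_\tau=S\,(\cosh\rho\tau-\cos\omega\tau)+W\,G_\tau,\qquad G_\tau=e^{-\rho\tau}-\cos\omega\tau+\frac\rho\omega\sin\omega\tau, \tag{3.3}$$

where $G_\tau$ is extended continuously to $\omega=0$. Second, dividing by $\cosh\rho\tau$ and letting $\tau\to\infty$ shows that every admissible measure satisfies

$$\int S\,dm\ge0. \tag{3.4}$$

Third,

$$G_\tau(\omega)\ge0\quad\text{whenever }\omega\tau\le\pi. \tag{3.5}$$

For $\tau\le0$ this follows from $e^{\rho|\tau|}\ge1+\rho|\tau|$. For $\tau>0$ it follows from $G_\tau=\frac{\rho^2+\omega^2}{\omega}\int_0^\tau e^{-\rho(\tau-v)}\sin\omega v\,dv$.

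### 3.2 When quadratics are the worst case

**Theorem 2.** *Let $\Delta_1\ge0$ and $\beta>0$.*

*(i) If $\Psi(\rho_Q)\le0$, then $R_P=R=R_Q$. This holds whenever $\beta\ge2$.*

*(ii) If $\Psi(\rho_Q)>0$, then $R>R_P$.*

*(iii) If $\Psi(\rho_Q)>0$ and $4b\le(2+\beta)^2$, then $R<R_Q$, and examples in the plane show this.*

*(iv) Let $\beta<2$, $4b>(2+\beta)^2$ and $T=2\pi(2+\beta)/\sqrt{4b-(2+\beta)^2}$. If*

$$T\ge7/3\qquad\text{and}\qquad b(2-\beta)(e^T-1)\le\beta\big(4b-(2+\beta)^2\big), \tag{3.6}$$

*then $R_P<R=R_Q=2+\beta$.*

*Proof.* (i) The first claim follows from Proposition 1. If $\beta\ge2$, then $\rho_Q\le1+\beta/2\le\beta$, so (2.2) gives $\Psi(\rho_Q)\le0$.

(ii) At $\rho=\rho_P<\rho_Q$ we have $A=B+D$, so $\delta=0$ and $W(\Omega)>0$. By (2.3) and (3.4), an admissible measure must be concentrated at $\Omega$. But

$$\phi_{2\pi/\Omega}(\Omega)=W(\Omega)\big(e^{-2\pi\rho/\Omega}-1\big)<0.$$

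No measure is admissible, so Theorem 1 gives $R>R_P$.

(iii) At $\rho=\rho_Q$ we have $q>0$, since otherwise $A=0$ and $\Psi\le0$. Because $P$ has real roots, it follows that $p_0=0$. Hence $\delta=\Psi(\rho_Q)>0$ and

$$\rho S=\omega^2(\delta-\beta\omega^2),\qquad \rho W=\omega^2(\beta\omega^2+p_1q).$$

Fix $\omega>0$ so small that

$$S\,\big(\cosh(\pi\rho/\omega)-1\big)>W\,(1+\rho/\omega)>0.$$

These inequalities persist for some $\rho<\rho_Q$. At that $\rho$, (3.3) and (3.5) give $\phi_\tau(\omega)\ge0$ for $\tau\le\pi/\omega$. For $\tau\ge\pi/\omega$, the same follows from $G_\tau\ge-1-\rho/\omega$. So the point mass at $\omega$ is admissible, and its $L^2$ space is a plane.

(iv) Here $\rho_Q=1+\beta/2$. At $\rho=\rho_Q$ we have $p_1=0$ and $\Psi=b(\rho-\beta)>0$, so $R_P<R_Q$. We first work at this value of $\rho$. Put $\omega_0=\sqrt{b-\rho^2}$ and $\tau=2\pi/\omega_0$, so that $T=\rho\tau$. Let

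$$N_1=q-\frac{\beta\omega^2}\rho,\qquad N_0=\operatorname{Re}(K_\tau Q)=N_1(\cosh T-\cos\omega\tau)+\frac{\beta\omega^2}\rho G_\tau.$$

We have $N_1(\omega_0)=b(\rho-\beta)/\rho>0$. The second condition in (3.6) is equivalent to $N_0(\omega_0)\le0$, and also to $q\le(\beta\omega_0^2/\rho)\coth(T/2)$.

By (3.5), $N_0>0$ on $[0,\omega_0/2]$. For $x=\omega\tau\ge\pi$ we have $\sin x\le x/7$; on $[2\pi,7]$, use $\sin x\le x-2\pi$. Hence, for these $x$,

$$\frac{\rho N_0'(\omega)}{\beta\omega}=\Big(\frac{q\tau T}\beta+T\Big)\frac{\sin x}x+T\cos x-2\sinh T\le\frac{4\pi^2}7\coth\frac T2+\frac{8T}7-2\sinh T.$$

The right side decreases in $T$ and is below $6.9+2.7-10.2<0$ at $T=7/3$.

Choose $\lambda\ge0$ so that $N=N_0+\lambda N_1$ vanishes at $\omega_0$. Then $N$ is positive on $[0,\omega_0)$ and negative on $(\omega_0,\infty)$, and $N/\omega^2$ has a negative limit at infinity.

Keep $\tau$ and $\lambda$ fixed, and let $\rho=\rho_Q-\eta$. With $M=K_\tau+\lambda(1+i\omega/\rho)$, put

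$$J(\eta,\omega)=-(\phi_\tau+\lambda S)=(p_0-\omega^2)\operatorname{Re}(MQ)+2\eta\,\omega\operatorname{Im}(MQ).$$

Then $J(0,\omega)=(\omega_0^2-\omega^2)N\ge0$. At $(0,\omega_0)$, both factors of the first product vanish, and $M$ and $Q$ have positive real and imaginary parts. So $\partial_\eta J>0$ near this point. Outside any fixed neighborhood of $\omega_0$, we have $J\ge(c-C\eta)(1+\omega^4)$.

Thus $J>0$ on $[0,\infty)$ for all small $\eta>0$. By (3.4), no measure is admissible at these rates. Theorem 1 gives $R\ge R_Q$. ∎

**Remark 2.** In the overdamped regime $4b\le(2+\beta)^2$, parts (i) and (iii) say that $R=R_Q$ if and only if $\Psi(\rho_Q)\le0$. Two cases of this regime are central to [6].

* For $\Delta_1=0$, we have $\beta=(1-\rho)^2/\rho$ and $-\rho\Psi=\rho^4-2\rho^3-\rho^2+1$ at $\rho=\rho_Q\in(0,1)$. Hence $R=2+\beta-\sqrt{\beta^2+4\beta}$ exactly when $\beta\ge\beta_c\approx0.108$, where $\beta_c$ corresponds to the root of this quartic in $(0,1)$.
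* The high-resolution ODE of Nesterov's method has $\Delta_1=\beta=\sqrt{\mu s}$. Then $\rho_Q=1$ and $\Psi(1)=1-\beta-\beta^2$. On the class in (1.2), it has $R=2$ exactly when $\sqrt{\mu s}\ge(\sqrt5-1)/2$.

### 3.3 Weak correction and strong gradient perturbation

We now measure the gap in Theorem 2(ii).

**Theorem 3.** *Fix $\beta_0\in(0,2)$. There are $c,C,\eta_0>0$, depending only on $\beta_0$, such that*

$$c\,\beta^{3/4}b^{-1/2}\le R-R_P\le C\,\beta^{3/4}b^{-1/2}$$

*whenever $b\ge1$, $0<\beta\le\beta_0$ and $\beta/b^2\le\eta_0$.*

*Proof.* All constants depend only on $\beta_0$, and $\eta_0$ is decreased as needed.

**Scales.** Put $\tilde p=p_0/b=1-\rho(2+\beta-\rho)/b$ and $\tilde q=q/b=1-\beta\rho/b$. Then

$$\Psi/b=\rho-\beta-p_1\tilde q-2\sqrt\beta\sqrt{\tilde p\,p_1} \tag{3.7}$$

is smooth in $(\rho,\sqrt\beta,1/b)$ wherever $\tilde p,p_1>0$.

Consider the two edges $\beta=0$ and $1/b=0$ of the compact parameter rectangle $(\beta,1/b)\in[0,\beta_0]\times[0,1]$. On both edges, (3.7) vanishes at

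$$\rho_\infty(\beta)=\tfrac19\big(\sqrt\beta+\sqrt{6+\beta}\big)^2.$$

At this root, $\tilde q=1$, $\tilde p\ge1/9$ and $\sqrt{p_1}=(\sqrt{6+\beta}-2\sqrt\beta)/3>0$. The $\rho$-derivative of (3.7) is at least $1$.

Small $\eta_0$ confines the parameters to a small neighborhood of these edges. By the implicit function theorem and compactness, $\rho_P$ is a smooth function of $(\sqrt\beta,1/b)$ there. Moreover, $\rho,\tilde p,p_1,\tilde q\asymp1$ on an interval $I=[\rho_P,\rho_P+c_0]\subset(0,\rho_Q)$.

For $\rho\in I$ we have $A,D\asymp\sqrt b$, $B\asymp\sqrt{\beta b}$ and $A-B\ge D$. Also $\delta=\Psi\cdot(A-B+D)/(A+B+D)$. Therefore

$$d:=\frac{\delta}{\rho b}\asymp\rho-\rho_P,\qquad \kappa:=\frac{AB}{\rho b}\asymp\beta^{1/2},\qquad \epsilon:=\frac\rho\Omega\asymp\beta^{1/4}b^{-1/2},\qquad w_0:=\frac{V(\Omega)}{\rho b}\asymp1.$$

In particular, $\epsilon$ is small and $c\epsilon^2\le\kappa\le C$. Substitute $\omega=\Omega u$ and $\tau=x/\Omega$, and write $y=(u-1/u)^2$. Then

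$$\tilde S:=\frac S{b\omega^2}=d-\kappa y,\qquad \tilde W:=\frac W{b\omega^2}=w_0+\kappa(u^2-1),\qquad G_\tau=e^{-\epsilon x}-\cos ux+\frac\epsilon u\sin ux.$$

We show that no measure is admissible if $d\le c_1\kappa\epsilon$, and that some measure is admissible if $d\ge C_1\kappa\epsilon$. Since $\kappa\epsilon\asymp\beta^{3/4}b^{-1/2}$ is small, both cases occur within $I$. The theorem then follows from Theorem 1.

**No admissible measure for small $d$.** Take $x=2\pi$, which is one full turn at frequency $\Omega$. For $1/2\le u\le2$, Taylor expansion gives $G_\tau=-2\pi\epsilon+O(\epsilon^2+y)$ and $\tilde W=w_0+O(\sqrt y)$. Hence

$$\tilde WG_\tau=-2\pi w_0\epsilon+O(\epsilon^2+y).$$

For all other $u>0$ we have $y\ge9/4$, $|G_\tau|\le C$ and $|\tilde W|\le Cy$. Thus $\tilde WG_\tau\le-c\epsilon+C_2y$ for every $u>0$.

Also $\tilde S(\cosh2\pi\epsilon-\cos2\pi u)\le3d$. With $\lambda=C_2/\kappa$, identity (3.3) gives

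$$\frac{\phi_\tau+\lambda S}{b\omega^2}\le\Big(3+\frac{C_2}\kappa\Big)d-c\epsilon.$$

The right side is negative if $d\le c_1\kappa\epsilon$ with $c_1$ small. At $\omega=0$, the function $\phi_\tau+\lambda S$ is also negative, because $S(0)=-p_0q<0$ and $W(0)=0$. In view of (3.4), no measure is admissible.

**An admissible measure for large $d$.** Let $u=1+u_1+\dots+u_{10}$, where the $u_j$ are independent and uniform on $[-\sqrt{3\epsilon},\sqrt{3\epsilon}]$. On the range of $u$ we have $y\le C_3\epsilon$ and $\tilde W\asymp1$. If $d\ge(C_3+1)\kappa\epsilon$, then $\tilde S\ge\kappa\epsilon\ge c\epsilon^3$ on this range.

Define $m$ by $\int\varphi\,dm=\mathbb E[u\,\varphi(\Omega u)/W(\Omega u)]$. By (3.3),

$$\int\phi_\tau\,dm\ge c\epsilon^3(\cosh\epsilon x-1)+\mathbb E[uG_\tau]. \tag{3.8}$$

For $x\le1$, the right side is nonnegative by (3.5).

Let $x\ge1$. Put $\operatorname{sinc}v=(\sin v)/v$ and $\chi(x)=\operatorname{sinc}^{10}(\sqrt{3\epsilon}\,x)$. Then $\mathbb Eu=1$, $\mathbb E\sin ux=\chi\sin x$ and $\mathbb E[u\cos ux]=(\chi\sin x)'$. Consequently

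$$\mathbb E[uG_\tau]=e^{-\epsilon x}-\chi\cos x-(\chi'-\epsilon\chi)\sin x.$$

We use two elementary bounds:

$$\operatorname{sinc}^2v\le(1+v^2/3)^{-1},\qquad |\operatorname{sinc}'v|\le|v|/3.$$

The first says $\csc^2v\ge v^{-2}+1/3$. It is trivial for $|v|\ge\pi$, and for $|v|<\pi$ it follows from the positive Laurent coefficients of $\csc^2$. The second follows from $\operatorname{sinc}v=\int_0^1\cos(vt)\,dt$.

With $Y=1+\epsilon x^2$, these bounds give $|\chi|\le Y^{-5}$ and $|\chi'-\epsilon\chi|\le11\epsilon xY^{-9/2}$. For $\epsilon\le1/121$ it follows that

$$\chi^2+(\chi'-\epsilon\chi)^2\le Y^{-9}(1+121\epsilon^2x^2)\le Y^{-8}.$$

Hence $\mathbb E[uG_\tau]\ge e^{-\epsilon x}-Y^{-4}$. If $x\le1/\epsilon$, then $Y^{-4}\le(1+\epsilon x)^{-4}\le e^{-\epsilon x}$. If $x\ge1/\epsilon$, then $Y^{-4}\le\epsilon^4$, which is smaller than the first term on the right of (3.8). So (3.8) is nonnegative for every $\tau$, and $m$ is admissible. ∎

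Theorem 3 determines the effect of each perturbation in the two limits.

**Corollary 2.** *(i) For fixed $\Delta_1\ge0$ and $\beta\downarrow0$,*

$$R=\frac43+\frac49\sqrt{\frac{2(1+9\Delta_1)}{3(1+\Delta_1)}}\;\beta^{1/2}+\Theta(\beta^{3/4}).$$

*(ii) For fixed $0<\beta<2$ and $\Delta_1\to\infty$,*

$$R=\frac29\big(\sqrt\beta+\sqrt{6+\beta}\big)^2+\Theta(\Delta_1^{-1/2}).$$

*(iii) For $\beta>0$, the map $\Delta_1\mapsto R(\Delta_1,\beta)$ is nondecreasing if and only if $\beta\ge2$.*

*(iv) For $\Delta_1\ge3$, we have $\max_\beta R=1+\sqrt{3+2\Delta_1}$. The maximum is attained only at $\beta=\sqrt{3+2\Delta_1}-1$.*

*Proof.* For fixed $b$, (3.7) gives

$$3\rho_P-2=2\sqrt\beta\,\sqrt{\tfrac23\big(1-\tfrac8{9b}\big)}+O(\beta).$$

For fixed $\beta<2$, smoothness in $1/b$ gives $\rho_P=\rho_\infty(\beta)+O(1/b)$. In each case the gap in Theorem 3 dominates the error term. This proves (i) and (ii).

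If $\beta<2$, then (ii) shows that $R$ tends to its limit from strictly above, so it cannot be nondecreasing. If $\beta\ge2$, then $R=R_Q$, which is nondecreasing in $b$. This proves (iii).

Finally, $R\le\min\{2+\beta,2b/\beta\}\le1+\sqrt{1+2b}$. The second inequality is an equality only at the stated $\beta$. If $b\ge4$, this $\beta$ is at least $2$ and satisfies $(2+\beta)^2\le4b$. Theorem 2(i) then gives (iv). ∎

**Remark 3.** For an explicit instance of (iii), take $\beta=3/2$ and $\Delta_1=24$. Then $T=7\pi/\sqrt{87.75}\in(7/3,2.35)$, and (3.6) holds because $12.5(e^T-1)<119<131.625$. Therefore

$$R(24,\tfrac32)=3.5,\qquad\text{whereas}\qquad\lim_{\Delta_1\to\infty}R(\Delta_1,\tfrac32)=2+\tfrac23\sqrt5\approx3.491.$$

The loss is small in this example, but neither explicit bound can detect it. Increasing $b$ increases $\tilde p$ and $\tilde q$ in (3.7), so both $R_P$ and $R_Q$ are nondecreasing in $\Delta_1$.

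## 4 Consequences for the implicit Euler scheme

We restore $\mu$ in the statements of this section. The implicit scheme of [6, Section 3.1] is

$$\frac{x_{k+1}-x_k}{\sqrt s}=v_{k+1},\qquad \frac{v_{k+1}-v_k}{\sqrt s}=-2\sqrt\mu\,v_{k+1}-b\nabla f(x_{k+1})-\Delta_2\frac{\nabla f(x_{k+1})-\nabla f(x_k)}{\sqrt s}.$$

With $\mathcal E_0$ evaluated at $(x_0,v_0)$, consider estimates of the form

$$f(x_k)-f(x^*)\le C(1+r\sqrt{\mu s})^{-k}\mathcal E_0. \tag{4.1}$$

We require $C$ to be independent of $s>0$, the dimension, the $\mu$-strongly convex function $f\in\mathcal C^1$ and the initial data. Theorem 3 of [6] gives $r=1$ when $\beta\le2\Delta_1$.

**Corollary 3.** *Let $\beta>0$. Estimate (4.1) holds for every $0<r<R_P$ and fails for every $r>R$. In particular, it holds for some $r>4/3$ exactly when $\beta<(1+9\Delta_1)/6$. If $\Psi(\rho_Q)\le0$, the supremum of the valid $r$ is $R_Q$.*

*Proof.* Normalize $\mu=1$ and put $\xi_k=(x_k,\,v_k+2x_k+\beta\nabla f(x_k))$. The scheme is then the implicit Euler method for (2.1) with step $\sqrt s$. The function $\mathcal V$ of Proposition 1, with $\rho=r/2$, is convex, and the pointwise inequality (2.4) needs only $f\in\mathcal C^1$. Hence

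$$\mathcal V(\xi_{k+1})-\mathcal V(\xi_k)\le\langle\nabla\mathcal V(\xi_{k+1}),\xi_{k+1}-\xi_k\rangle\le-r\sqrt s\,\mathcal V(\xi_{k+1}).$$

This proves (4.1) for $r<R_P$, and shows that the iterates are bounded uniformly in $s$.

For $f\in\mathcal C^2$, the vector field is locally Lipschitz. So the iterates converge to the solution of (2.1) as $s\to0$ with $k\sqrt s=t$. Thus (4.1) implies (1.2), and $r\le R$. The remaining claims follow from the proof of Corollary 1 and from Theorem 2(i). ∎

We do not treat the symplectic scheme of [6]. It belongs to the momentum family whose rates for large $L/\mu$ are analyzed in [8].

## 5 Conclusion

In the worst case, each perturbation can act against the role suggested for it in [6]. A weak gradient correction improves the exponent by an amount of order $\sqrt\beta$, even when $\Delta_1=0$. For $0<\beta<2$, the exponent stays bounded as $\Delta_1\to\infty$ and falls back to a limit below values it has already reached.

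These statements concern bounds that are uniform in $f$. Our smooth examples depend on the time horizon. This is unavoidable, since each fixed $\mathcal C^2$ function has asymptotic exponent at least $R_Q$. We have not found a closed form for $R$ when $R<R_Q$, the leading constant in Theorem 3, or the full boundary of the region $R=R_Q$ when $4b>(2+\beta)^2$ and $\beta<2$.
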